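# Stable State Tracking with Analytic Recurrences Makes Exact Scans as Costly as Dense Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

PD-SSM emulates every $N$-state automaton with a parallel scan whose elements have size $O(N)$ and combine in $O(N)$ operations. It relies on a hardmax and is trained with surrogate gradients. We prove that no analytic recurrence, linear or nonlinear, can do the same in the following setting.

We consider stacks of any depth whose heads are real-analytic in the state and in a control that ranges over a connected domain. The stack must be stable, which for affine heads means that composed updates stay bounded. It must decode the automaton state with a margin at all lengths. A scan must be exact for all controls and all bracketings, but it may branch, index memory and use redundant representations.

Let $N\ge73$, and suppose that such a stack emulates an automaton whose transitions generate $A_N$ or $S_N$. Then, for one of its heads, every scan needs at least $(N-1)(N-2)/2$ numbers per element and $\Omega(N^\omega)$ operations per combination in the worst case. Here $\omega$ is the exponent of matrix multiplication. The size bound is attained exactly, and the exponent $\omega$ is optimal. In the same setting, we determine the optimal scan size for every non-solvable automaton. The bounds extend to locally Lipschitz affine heads that are invertible everywhere and smooth off a closed null set. They fail for general $C^\infty$ heads.

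## 1 Introduction

State-space models (SSMs) can be trained in parallel because the effect of a block of tokens has a summary, and adjacent summaries can be merged (Blelloch, 1990). Diagonal transitions give small summaries but limited state tracking (Merrill et al., 2024). Dense transitions emulate every finite-state automaton (FSA), but each summary is a matrix and each merge is a matrix product. Many designs lie between these extremes, including block-diagonal, Walsh–Hadamard and Householder transitions (Walker et al., 2025; Siems et al., 2025).

Terzić et al. (2025) obtained both universal FSA emulation and a linear-cost scan. Their PD-SSM multiplies a column one-hot matrix $P$ by a diagonal matrix $D$. Since $P$ is selected by a hardmax, its derivative vanishes almost everywhere and training uses a surrogate. Flash PD-SSM is faster and uses two hardmax operations (Terzić et al., 2026). One might expect a better matrix structure, or a nonlinear recurrence with a suitable scan, to remove this compromise. We study whether that is possible:

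> *Can a recurrence that depends analytically on its controls emulate all $N$-state automata with a scan that is substantially cheaper than a dense one?*

For stable emulation and exact scans, the answer is no. An analytic head that contains the required permutations must also interpolate between them. The interpolating transitions generate a Lie algebra, whose dimension bounds the size of the scan and whose bracket bounds its cost. We prove the following results, with stability, margins and scans as defined in Section 2.

- **Optimal scan size.** For every non-solvable FSA, we determine the least possible size of the largest scan in a stable stack of analytic heads that emulates it with a margin. It is the dimension of a compact Lie group determined by the FSA. The worst case over $N$-state automata is exactly $(N-1)(N-2)/2$ for $N\ge73$.
- **Optimal scan cost.** In the same worst case, merging two summaries costs $\Omega(N^\omega)$ operations, even if branching and memory access are free. Dense SSMs therefore have the best possible exponent among these models.
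- **Beyond analytic heads.** Both bounds hold for invertible affine heads with locally Lipschitz, ReLU-type parametrizations. For continuous orthogonal heads, we prove a quadratic bit bound at constant accuracy. A $C^\infty$ head that passes through singular matrices escapes the bounds.

## 2 Background

### 2.1 Recurrent Heads and Stacks

A *head* is a map $f:X\times U\to X$. The state space $X\subseteq\mathbb R^d$ is open and connected. The control space $U$ is a real-analytic manifold, such as an open set of pre-activations. We write $f_u=f(\cdot,u)$ and require $u\mapsto f_u$ to be continuous into $C^\infty(X,X)$. Convergence in this space means uniform convergence of every derivative on compact sets.

A head is *affine* if $X=\mathbb R^d$ and $f(x,u)=A(u)x+b(u)$. Complex and matrix-valued states are treated as real vectors. For $\mathbf u\in U^L$ with $L\geq1$, the *block map* is
$$f_{\mathbf u}=f_{u_L}\circ\cdots\circ f_{u_1}.$$

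A *stack* consists of finitely many heads with fixed initial states. On input $\sigma_1\sigma_2\cdots$ it evolves by
$$x^h_t=f^h\big(x^h_{t-1},\,g^h_{\sigma_t}(x^1_{t-1},\dots,x^{h-1}_{t-1})\big),\qquad h=1,\dots,H,$$
where the maps $g^h_\sigma$ are arbitrary continuous functions. This includes parallel heads, feed-forward layers and residual connections. It also includes dependence on the updated states of lower heads. Finite input windows can be stored by scalar heads $f(x,u)=u$.

### 2.2 Emulating Finite-State Automata

Let $\mathcal A=(Q,\Sigma,\delta,q_{\rm init})$ be an FSA in which every state is reachable.

**Definition 1 (Stable Emulation).** A stack is *stable* if, for each head, the block maps that occur during its runs have compact closure in $C^\infty(X,X)$, and this closure consists of analytic maps. The closure $\Omega$ of the reachable joint states is then compact. The stack *stably emulates* $\mathcal A$ if, in addition, a continuous map $\psi:\Omega\to Q$ returns the automaton state after every word.

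For affine heads, stability says that the matrices and offsets of the composed updates stay bounded. For nonlinear heads, it holds if the block maps have the form $F(s,\cdot)$ with $F$ analytic and $s$ in a compact set. The map $\psi$ exists whenever a continuous network gives the correct state the largest score by a uniform margin.

A *prime* of $\mathcal A$ is a non-abelian simple quotient of a subgroup of its transition semigroup. The automaton is *non-solvable* if it has a prime. For example, let two letters act on $N\ge5$ states as a transposition $(1\,2)$ and the cycle $(1\,2\cdots N)$. This automaton has the prime $A_N$.

### 2.3 Known Limitations of SSMs for State Tracking

At finite precision, diagonal stacks track only solvable groups (Shakerinava et al., 2026). Rochau (2026) characterizes the groups decided by bounded continuous linear stacks with given block sizes. Terzić et al. (2025) show that one layer can require state size $N-1$ under unique state encodings.

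These results constrain the state and the shape of the transitions. They do not explain the difference between the scans of PD-SSM and a dense SSM, since both use state size $N$.

### 2.4 Parallel Scans

Call a map *piecewise smooth* if its domain is a countable union of arbitrary sets, on each of which it agrees with a $C^\infty$ map defined on an open neighborhood of that set. We call these $C^\infty$ maps its *pieces*.

**Definition 2 (Scan).** A *scan of size $p$* for a head $f$ consists of a set $\mathcal S\subseteq\mathbb R^p$ and maps
$$\mathrm{enc}:U\to\mathcal S,\qquad \bullet:\mathcal S\times\mathcal S\to\mathcal S,\qquad \mathrm{dec}:\mathcal S\times X\to X.$$
The maps $\mathrm{enc}$, $\bullet$ and each $\mathrm{dec}(\cdot,x)$ are piecewise smooth. For every $\mathbf u\in U^L$ and every bracketing,
$$\mathrm{dec}\big(\mathrm{enc}(u_L)\bullet\cdots\bullet\mathrm{enc}(u_1),\,x\big)=f_{\mathbf u}(x).$$
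The scan has *cost* at most $T$ if every piece of $\bullet$ is computed by a straight-line program with at most $T$ gates. A gate may be any smooth function of two real arguments on an open domain.

Comparisons, rounding and indexing only select a piece, so they are free. Encoding and decoding are also free. A block map may have many summaries, and $\bullet$ need not be associative on summaries. The scan must be correct for all controls, as a training kernel must be, including controls that a trained solution never uses.

## 3 Soft Heads and Their Algebraic Structure

### 3.1 Soft Heads

**Definition 3 (Soft Head).** A head is *soft* if $U$ is connected and it is of one of two types.

- *Analytic:* $f$ is real-analytic on $X\times U$. We put $U^\circ=U$.
- *Invertible:* $f$ is affine and every $A(u)$ is invertible. The map $(A,b)$ is locally Lipschitz, and smooth on an open set $U^\circ$ of full measure.

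Diagonal, block-diagonal, diagonal-plus-low-rank, Householder-product and dense heads are analytic in their coefficients. So are nonlinear cells built from arithmetic, sigmoid, tanh, softmax and GELU. The networks that produce the controls belong to the maps $g^h_\sigma$ and need only be continuous.

A PD head is not soft. As a function of its logits it is discontinuous, and as a function of $(P,D)$ it has a disconnected control space.

### 3.2 Block Dimension

**Definition 4 (Block Dimension).** The *block dimension* $m(f)$ of a soft head is the supremum of the Jacobian ranks of the maps
$$(U^\circ)^L\ni\mathbf u\mapsto\big(f_{\mathbf u}(x_1),\dots,f_{\mathbf u}(x_j)\big),\tag{1}$$
over all $L$ and all finite lists of states.

This quantity depends only on the head. It bounds every implementation. The proofs of this and all later statements are given in Appendix B.

**Property 1 (Size of Summaries).** *Let $f$ be soft and let $m\le m(f)$ be an integer. Every scan for $f$ has size at least $m$. Moreover, there is a map (1) whose values on a compact set of controls cannot be encoded to accuracy $\varepsilon$ in fewer than $m\log_2(1/\varepsilon)-O_{f,m}(1)$ bits.*

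### 3.3 From Primes to Lie Algebras

**Definition 5 (Carrying a Group).** A head *carries* a finite group $G$ if the closure of its block maps contains a compact group $K$ of analytic maps with a continuous homomorphism onto $G$. The identity of $K$ may be any idempotent map.

Depth does not allow a prime to be divided among several heads.

**Proposition 1 (One Head Carries Each Prime).** *If a stack stably emulates $\mathcal A$, then each prime of $\mathcal A$ is carried by one of its heads.*

The next statement is the main step. A PD head carries $A_N$ as a discrete set of permutation matrices. A soft head with a scan can carry it only inside a connected Lie group.

**Proposition 2 (Lie Structure of Soft Heads).** *Let a soft head $f$ with $m(f)<\infty$ carry a non-abelian finite simple group $G$. Then there is a complex simple Lie algebra $\mathfrak s$ such that:*

*(a) $\dim\mathfrak s\le m(f)$;*

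*(b) the compact adjoint group of $\mathfrak s$ has a finite subgroup that maps onto $G$;*

*(c) if $\mathfrak s$ contains $\mathfrak{sl}_{3n}(\mathbb C)$ with $n\ge2$, every scan for $f$ has cost at least $n^\omega/60$.*

**Proposition 3 (Alternating Groups).** *Let $N\ge73$, and let $\mathfrak s$ satisfy (b) for $G=A_N$. Then $\dim\mathfrak s\ge(N-1)(N-2)/2$, and $\mathfrak s$ contains $\mathfrak{sl}_{3n}(\mathbb C)$ for $n=\lfloor(N-1)/6\rfloor$.*

## 4 Results

### 4.1 Optimal Scan Size for Every Non-Solvable Automaton

Let $\kappa(G)$ be the least dimension of a compact connected Lie group that has a finite subgroup mapping onto $G$. Let $\kappa(\mathcal A)$ be the maximum of $\kappa(G)$ over the primes of $\mathcal A$.

**Theorem 1 (Optimal Scan Size).** *Let $\mathcal A$ be non-solvable. Every stack of soft heads that stably emulates $\mathcal A$ has a head of block dimension at least $\kappa(\mathcal A)$, so every scan for that head has size at least $\kappa(\mathcal A)$. Conversely, $\mathcal A$ is stably emulated by a stack of analytic affine heads, each with a scan of size at most $\kappa(\mathcal A)$.*

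For example, $\kappa(A_5)=3$, because $A_5\subset SO(3)$ and compact connected groups of smaller dimension are abelian. The usual $A_5$ and $S_5$ benchmarks are therefore too small to show the gap that follows.

### 4.2 The Cost of Universal State Tracking

**Theorem 2 (Dense Cost Is Optimal for Soft Heads).** *Let $N\ge73$, and let a stack of soft heads stably emulate an FSA that has $A_N$ as a prime. Then it has a head for which every scan has size $p$ and cost $T$ satisfying*
$$p\ \ge\ \frac{(N-1)(N-2)}2,\qquad T\ \ge\ \frac1{60}\left\lfloor\frac{N-1}6\right\rfloor^{\omega}.$$
*Conversely, every $N$-state FSA is stably emulated by a stack of analytic heads with scans of size at most $(N-1)(N-2)/2$. It is also stably emulated by one analytic head with a scan of cost $O(N^{\omega+\epsilon})$, for every $\epsilon>0$.*

The lower bounds do not depend on the depth, the number of heads or the state size. Since $\omega\ge2$, the cost bound is at least quadratic whatever the value of $\omega$.

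| Heads | Scan size | Cost of one combination |
|---|---|---|
| PD (Terzić et al., 2025) | $O(N)$ | $O(N)$ |
| Dense | $N^2$ | $N^{\omega+o(1)}$ |
| **Best soft heads, at any depth** | $(N-1)(N-2)/2$ | $N^{\omega+o(1)}$ |

*Table 1: Resources of the most expensive head for stable emulation of worst-case $N$-state automata, $N\ge73$. The PD row uses the one-hot construction with $D=I$. Each entry of the last row is optimized separately.*

### 4.3 Finite Precision

The additive constant in Property 1 depends on the head. For norm-preserving heads there is a uniform bound, and continuity suffices.

**Proposition 4 (Orthogonal Heads).** *Let an affine head with connected $U$ and orthogonal $A(u)$ carry a non-abelian finite simple group $G$. Any code from which all products $A(u_L)\cdots A(u_1)$ can be recovered within spectral norm $\varepsilon$ needs at least $\kappa(G)\log_2\frac1{12\varepsilon}$ bits.*

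### 4.4 The Role of the Assumptions

**Proposition 5 (Counterexamples).**

*(a) There is a $C^\infty$ affine head with $U=\mathbb R^N$ that stably emulates every $N$-state FSA and has a scan of size $2N$ and cost $N$.*

*(b) If either stability or continuity of $\psi$ is dropped, one scalar analytic head with a scan of size $2$ emulates any given FSA.*

The head in (a) moves between permutations by shrinking a column to zero. It is neither analytic nor invertible. Part (b) is in the spirit of Proposition 4 of Terzić et al. (2025) and of the examples of Rochau (2026).

## 5 Conclusion

For stable emulation with exact scans, analytic recurrences cannot combine universal state tracking with the linear scan cost of PD-SSM. Their best scan size is that of a dense orthogonal matrix, and their best cost exponent is that of matrix multiplication. Nonlinear updates and additional layers change neither quantity. A cheaper head needs a discrete choice or another non-analytic ingredient. If it is affine, locally Lipschitz and smooth off a closed null set of a connected control space, it must also pass through singular transitions.

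**Limitations and Future Work.** The cost bound concerns the worst-case combination. A scan with one fixed kernel pays it $\Theta(L)$ times, but an adaptive implementation may pay less on short blocks. We do not bound algorithms that pass states sequentially between chunks, iterative solvers, or models with attention. We also do not treat emulation up to a fixed length, or decaying states decoded without a margin. The threshold $73$ comes from a cited group-theoretic bound, and Theorem 1 has no such threshold. A trade-off between scan accuracy and scan size for relaxed hardmax layers remains open.

## 6 Broader Impact

This work proves lower bounds. Its likely use is to narrow the search for efficient sequence architectures.

## Appendix A: Background

The *rank* of a complex trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. Its *border rank* is the least $R$ such that it is a limit of forms of rank at most $R$. Both are subadditive, and neither increases under linear substitutions. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$.

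Besides textbook Lie theory, we use the following results.

**(F1)** Every FSA is a homomorphic image of a subautomaton of a cascade whose components are two-state reset automata and simple groups acting on themselves. These groups can be chosen among the quotients of subgroups of its transition semigroup (Krohn and Rhodes, 1965).

**(F2)** Let $J$ be a compact Hausdorff semigroup in which $a\mapsto ab$ is continuous for every $b$. Then $J$ has an idempotent $\iota$ such that $\iota J\iota$ is a group (Hindman and Strauss, 1998, Chapters 1–2). If the product is jointly continuous, the closure of any subgroup is a compact topological group.

**(F3)** A compact Lie group has a finite subgroup that meets every component (Hofmann and Morris, 2006, Chapter 6). Hence each of its continuous finite quotients is a quotient of a finite subgroup.

**(F4)** A subgroup of prime-power order in a compact connected Lie group normalizes a maximal torus (Borel and Serre, 1953).

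**(F5)** For $d\ge71$, every finite subgroup of $GL_d(\mathbb C)$ has an abelian normal subgroup of index at most $(d+1)!$ (Collins, 2007).

**(F6)** For $n\ge2$, the form $\mu_k=\sum_{j=1}^k\operatorname{tr}(A_jB_jC_j)$ on $n\times n$ matrices has border rank at least $kn^\omega$. This is a case of the asymptotic sum inequality (Schönhage, 1981).

## Appendix B: Proofs

### B.1 What a Scan Can Compute

We first remove the branching from a scan.

**Lemma 1.** *Let a soft head have a scan. Fix a map (1) and a bracketing. Near every point of a dense subset of $(U^\circ)^L$, the map (1) is a composition of fixed pieces of $\mathrm{enc}$, $\bullet$ and $\mathrm{dec}$, arranged according to the bracketing.*

*Proof.* There are countably many ways to choose a piece at every node of the computation. For each choice, consider the set of control sequences that follow it. These sets cover any given open set $O$. By Baire's theorem, one of them, $Z$, is dense in some nonempty open $O'\subseteq O$.

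The composition of the chosen pieces is defined on an open set containing $Z$, and it equals (1) on $Z$. By continuity, equality holds on the intersection of that open set with $O'$. This intersection is nonempty. ∎

**Proof of Property 1.** Choose a map (1) that has rank at least $m$ on a nonempty open set. By Lemma 1, it factors smoothly through $\mathbb R^p$ on part of that set. Hence $p\ge m$.

The map also embeds some compact $m$-dimensional disc. The image contains $\Omega(\varepsilon^{-m})$ points at pairwise distance greater than $2\varepsilon$, and these need distinct codes. ∎

To bound the cost, we use third derivatives. Fix a control sequence in $(U^\circ)^L$ and cut it into $\nu$ consecutive blocks. Let $W$ be a finite-dimensional real vector space. Assign to each block one of the variables $r\alpha$, $s\beta$, $t\gamma$, where $r,s,t\in\mathbb R$ and $\alpha,\beta,\gamma\in W$. Displace the controls of each block, in local coordinates, by a linear function of its variable. Then apply (1), followed by a smooth complex-valued function $\Lambda$ defined near the undisplaced value.

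The derivative $\partial_r\partial_s\partial_t$ of the result at $0$ is a trilinear form $\tau(\alpha,\beta,\gamma)$. We extend it to $W_{\mathbb C}$ and call it a *$\nu$-block form* of the head.

Call a form *$(p,R)$-small* if it has border rank at most $R$ on some product of three subspaces, each of codimension at most $p$. Limits of $(p,R)$-small forms are $(p,R)$-small. Indeed, the restriction can be written using three orthogonal projections, and these range over a compact set.

**Lemma 2.** *If a soft head has a scan of size $p$ and cost $T$, all its $\nu$-block forms are $(p,12\nu T)$-small.*

*Proof.* Use a bracketing that summarizes each block first. The form depends continuously on the base point, so we may assume that the conclusion of Lemma 1 holds there. The final summary is then computed from the block summaries by at most $\nu T$ gates.

Subscripts $r,s,t$ denote derivatives at $0$. For each value $z$ in this program, $z_r$ is linear in $\alpha$, $z_s$ in $\beta$, and $z_t$ in $\gamma$. An input of the program depends on only one of the three variables, so its mixed derivatives vanish.

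For a gate $z=F(a^1,a^2)$, the chain rule gives
$$z_{rs}=\sum_iF_ia^i_{rs}+\sum_{i,j}F_{ij}a^i_ra^j_s,$$
$$z_{rst}=\sum_iF_ia^i_{rst}+\sum_{i,j}F_{ij}\big(a^i_{rs}a^j_t+a^i_{rt}a^j_s+a^i_{st}a^j_r\big)+\sum_{i,j,l}F_{ijl}a^i_ra^j_sa^l_t.$$

List the products $a^i_ra^j_s$, $a^i_ra^j_t$ and $a^i_sa^j_t$ over all gates. There are at most $12\nu T$ of them. By induction, every mixed second derivative is a linear combination of listed products. Every $z_{rst}$ is then a sum of listed products, each multiplied by a linear form in the remaining argument. Thus any linear combination of the $z_{rst}$ has rank at most $12\nu T$.

Finally, restrict $\alpha,\beta,\gamma$ to the subspaces on which the corresponding first derivative of the final summary vanishes. Each has codimension at most $p$. Expand $\tau$ by the chain rule through $\mathrm{dec}$ and $\Lambda$. All terms that contain a first derivative of the summary vanish. What remains is a linear combination of the $z_{rst}$. ∎

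### B.2 Locating a Prime in One Head

**Lemma 3.** *If a compact subgroup $K$ of a product of Hausdorff topological groups maps continuously onto a finite simple group $G$, then so does a compact subgroup of one factor.*

*Proof.* The kernel of the homomorphism is open, so it contains the kernel of a projection to finitely many coordinates. We may therefore assume that the product is finite.

The kernel of the first projection is normal in $K$, so its image in $G$ is trivial or all of $G$. In the first case, the homomorphism factors through the first projection. In the second, apply induction to that kernel, which embeds in the remaining factors. ∎

**Proof of Proposition 1.** We use an enveloping semigroup in the sense of Ellis.

*The semigroup.* Let $\Omega_h$ be the projection of $\Omega$ to the first $h$ heads, with $\Omega_0$ a point. Let $B^h$ be the compact closure in Definition 1. For a nonempty word $w$ and $z\in\Omega_{h-1}$, let $a_w^h(z)$ be the block map that head $h$ applies while reading $w$ from lower state $z$. It depends continuously on $z$, so it lies in $B^h$.

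Let $E_h$ be the closure of the tuples $a_w=(a^1_w,\dots,a^h_w)$ in the compact product $\prod_{j\le h}(B^j)^{\Omega_{j-1}}$. For $a,b\in E_h$ and $x\in\Omega_h$, define
$$(ax)^j=a^j(x^{<j})(x^j),\qquad (ab)^j(z)=a^j(bz)\circ b^j(z).$$
For fixed $x$, the map $a\mapsto ax$ is continuous, so $ax\in\Omega_h$.

The product is associative. The maps $b\mapsto a_wb$ and $a\mapsto ab$ are continuous. Taking limits first in $b$ and then in $a$ shows that $E_h$ is closed under the product. The projection $\pi:E_h\to E_{h-1}$ is a continuous homomorphism, and $E_0$ is trivial.

For each $q\in Q$, choose $x_q\in\Omega$ with $\psi(x_q)=q$. Put $\delta_a(q)=\psi(ax_q)$ for $a\in E_H$. The identity $\psi(ax)=\delta_a(\psi(x))$ holds for $a=a_w$ and reachable $x$. By continuity it extends first to all $x\in\Omega$ and then to all $a$. So $a\mapsto\delta_a$ is a continuous homomorphism onto the transition semigroup. For each prime $G$, some closed subsemigroup of $E_H$ therefore maps continuously onto $G$.

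*Choosing the head.* Take the least $h$ for which a closed subsemigroup $J\subseteq E_h$ has a continuous homomorphism $\theta$ onto $G$. Then $h\ge1$. Choose $\iota$ by (F2), and note that $\theta(\iota a\iota)=\theta(a)$. Let $R$ be the kernel of $\pi$ on the group $\iota J\iota$. Its image $\theta(R)$ is normal in $G$.

If $\theta(R)$ were trivial, $\pi(a)=\pi(b)$ would imply $\theta(a)=\theta(b)$. Then $\theta$ would factor through $\pi(J)$, continuously by compactness. This contradicts the choice of $h$. Hence $\theta(R)=G$.

*The compact group.* Consider the closed subsemigroup
$$J'=\{a\in J:\pi(a)=\pi(\iota),\ a\iota=a\}\supseteq R.$$
The element $\pi(\iota)$ fixes every point of $Z=\pi(\iota)\Omega_{h-1}$. Therefore $a\mapsto(a^h(z))_{z\in Z}$ is a continuous homomorphism on $J'$. It is injective, because $a^h(z)=a^h(\pi(\iota)z)\circ\iota^h(z)$ for all $z\in\Omega_{h-1}$.

Composition in $C^\infty(X,X)$ is jointly continuous, so the product in the compact semigroup $J'$ is too. By (F2), $\overline R$ is a compact group. It embeds in the product of its coordinate images, which are compact groups contained in $B^h$. Lemma 3 shows that head $h$ carries $G$. ∎

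### B.3 The Lie Algebra of a Soft Head

**Proof of Proposition 2.** Steps 1–5 treat analytic heads. Step 6 reduces invertible heads to that case.

Let $\theta:K\to G$ be as in Definition 5. Let $e$ be the identity of $K$, and put $Y=e(X)$. On the connected set $Y$, the differential $de$ is a projection and so has constant rank. Since $e=e\circ e$, its rank is no larger elsewhere, and hence is constant near $Y$. By the constant rank theorem, $Y$ is a connected analytic submanifold. The group $K$ acts faithfully on $Y$ by analytic diffeomorphisms.

A *family* is a map
$$\Phi(v)=k_0\circ f_{\mathbf u_1}\circ k_1\circ\cdots\circ f_{\mathbf u_j}\circ k_j\big|_Y,\qquad v=(\mathbf u_1,\dots,\mathbf u_j),$$
with $j\ge0$, fixed $k_i\in K$ and fixed block lengths. Its parameter space $V$ is a power of $U$ and is connected. Families are analytic in $(v,y)$ and are closed under composition with independent parameters.

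Approximating each $k_i$ by block maps shows that a family is a $C^\infty$ limit of block maps with some controls frozen. Rank cannot increase in a limit. Thus the derivatives $\partial_{\dot v}\Phi(v)$, viewed as functions on $Y$, form a space of dimension at most $m(f)$.

We call a function or vector field *meromorphic* if it is locally a quotient of analytic data by a nonzero analytic function. On a connected manifold, such an object vanishes identically if it vanishes on a nonempty open set.

An analytic map $\varphi:Y\to Y$ is *dominant* if $d\varphi$ is invertible somewhere, and hence on a dense open set. Dominant maps are closed under composition. The pullback
$$\varphi^*\eta=(d\varphi)^{-1}(\eta\circ\varphi)$$
is an injective, bracket-preserving map on meromorphic vector fields.

*Step 1: a finite-dimensional Lie algebra.* If $\varphi=\Phi(v)$ is dominant, let $\mathfrak t(\Phi,v)$ be the space of fields $(d\varphi)^{-1}\partial_{\dot v}\Phi(v)$. Let $\mathfrak g$ be the span of all these spaces. If $\varphi'=\Phi'(v')$ is also dominant, the chain rule gives
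$$\mathfrak t\big(\Phi\circ\Phi',(v,v')\big)=\varphi'^*\,\mathfrak t(\Phi,v)+\mathfrak t(\Phi',v').\tag{2}$$

Choose $(\Phi',v')$ so that $\mathfrak t'=\mathfrak t(\Phi',v')$ has maximal dimension. Then (2) implies $\varphi'^*\mathfrak g\subseteq\mathfrak t'\subseteq\mathfrak g$. Since $\varphi'^*$ is injective,
$$\mathfrak g=\mathfrak t',\qquad\dim\mathfrak g\le m(f).$$
Applying (2) in the other order shows that every dominant member of every family maps $\mathfrak g$ onto itself under pullback. This includes the elements of $K$.

Let $Y^\circ$ be the dense open set on which all fields in $\mathfrak g$ are analytic. Elements of $\mathfrak g$ are determined by their values at finitely many points, which can be chosen in any dense subset of $Y^\circ$. It follows that $M(v)=\Phi(v)^*|_{\mathfrak g}$ is smooth on the open set where $\Phi(v)$ is dominant. It also follows that $\varphi_i^*\to k^*$ on $\mathfrak g$ whenever members $\varphi_i$ of families converge to $k\in K$.

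Along a curve $\varphi_t=\Phi(v_t)$ of dominant maps, put $\xi_t=(d\varphi_t)^{-1}\partial_t\varphi_t\in\mathfrak g$. The Lie derivative formula gives
$$\frac{d}{dt}M(v_t)\eta=[\xi_t,M(v_t)\eta].\tag{3}$$
The left side lies in $\mathfrak g$, and the fields $\xi_0$ obtained in this way span $\mathfrak g$. Hence $\mathfrak g$ is a Lie algebra.

*Step 2: commutators act through a connected group.* Let $\Gamma\subseteq\operatorname{Aut}(\mathfrak g_{\mathbb C})$ be the Zariski closure of the group generated by $\exp(\operatorname{ad}\mathfrak g)$. Suppose that $\Phi(v_0)$ is dominant. By (3),
$$M(v)M(v_0)^{-1}\in\Gamma\tag{4}$$
for all $v$ near $v_0$.

For $\eta\in\mathfrak g$, the value $(\Phi(v)^*\eta)(y)$ is meromorphic in $(v,y)$. Cramer's rule recovers $M(v)$ from finitely many such values. So $M$ is meromorphic as a function on the connected manifold $V\times Y^{\dim\mathfrak g}$. The polynomial equations that express (4) hold on an open set, and therefore hold identically. Thus (4) holds whenever $\Phi(v)$ is dominant.

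Now take $k,k'\in K$, and put $a=kk'$ and $b=k'k$. Choose block maps $f_{\mathbf u_i}\to k$ and $f_{\mathbf u'_i}\to k'$. On $Y$, set
$$\varphi_i=e f_{\mathbf u_i}f_{\mathbf u_i'}e\ \longrightarrow\ a,\qquad \chi_i=e f_{\mathbf u_i'}f_{\mathbf u_i}e\ \longrightarrow\ b.$$
The two blocks have the same total length, so $\varphi_i$ and $\chi_i$ belong to one family $\Phi_i$. Both are dominant for large $i$. Taking the limit in (4) gives $(a^{-1}b)^*\in\Gamma$.

Consequently, the continuous homomorphism $\rho(k)=(k^{-1})^*|_{\mathfrak g}$ maps the commutator subgroup $[K,K]$ into $\Gamma$.

*Step 3: the action on $\mathfrak g$ retains $G$.* Let $z\in\ker\rho$, and keep the notation of Step 2. Take $y$ in the dense set where $a(y)$ and $za(y)$ lie in $Y^\circ$. By the inverse function theorem, for large $i$ there are points $y_i\to a^{-1}za(y)$ with
$$\varphi_i(y_i)=z\varphi_i(y).$$

Fix a large $i$, and let $v_t$ be a curve through the parameter of $\varphi_i$. Put $\zeta_t=M(v_t)^{-1}\xi_t\in\mathfrak g$. Then $\partial_t\Phi_i(v_t)=\zeta_t\circ\Phi_i(v_t)$ wherever $\Phi_i(v_t)$ takes values in $Y^\circ$.

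Since $z$ preserves $\zeta_t$, the curves $\Phi_i(v_t)(y_i)$ and $z\Phi_i(v_t)(y)$ solve the same differential equation with the same initial value. They agree for small $t$. This holds for every such curve, so analyticity and the connectedness of $V$ give
$$\Phi_i(v)(y_i)=z\Phi_i(v)(y)\qquad\text{for all }v.$$

Evaluate this at the parameter of $\chi_i$ and let $i\to\infty$. We obtain $ba^{-1}za(y)=zb(y)$ for a dense set of $y$. Hence $z$ commutes with the commutator $ba^{-1}$.

Since $k,k'$ were arbitrary, $\theta(z)$ commutes with every commutator in $G$. The group $G$ is perfect and has trivial center, so $\theta(z)=1$. Thus $\theta$ factors continuously through $\rho(K)$. By Step 2, the compact group $K_1=\rho(K)\cap\Gamma$ maps onto $[G,G]=G$.

*Step 4: a simple factor.* Take a Levi decomposition
$$\mathfrak g_{\mathbb C}=\mathfrak r\rtimes(\mathfrak s_1\oplus\cdots\oplus\mathfrak s_j).$$
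Then $\Gamma$ is the product of two algebraic groups. One is the connected semisimple group generated by the adjoint exponentials of the Levi factor. The other is the Zariski closure of the solvable normal subgroup generated by $\exp(\operatorname{ad}\mathfrak r)$.

The action on $\mathfrak g_{\mathbb C}/\mathfrak r$ therefore maps $\Gamma$ to the product of the adjoint groups of the $\mathfrak s_i$, with solvable kernel. A solvable normal subgroup of $K_1$ has trivial image in $G$. By Lemma 3, a compact subgroup of the adjoint group of some $\mathfrak s=\mathfrak s_i$ maps onto $G$.

This subgroup lies in a maximal compact subgroup, which is the compact adjoint group of $\mathfrak s$. Now (F3) proves (b), and $\dim\mathfrak s\le\dim\mathfrak g$ proves (a).

*Step 5: extracting matrix multiplication.* Suppose that the head has a scan of size $p$ and cost $T$. We use only the conclusion of Lemma 2. We claim that, for every integer $k\geq1$ and every linear functional $\lambda$ on $\mathfrak g_{\mathbb C}$, the form
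$$\tau_k(\alpha,\beta,\gamma)=\sum_{j=1}^k\lambda\big([\alpha_j,[\beta_j,\gamma_j]]\big),\qquad \alpha,\beta,\gamma\in\mathfrak g^k,$$
is $(p,60kT)$-small.

Choose $(\Phi,v)$ with $\mathfrak t(\Phi,v)=\mathfrak g$, and put $\varphi=\Phi(v)$. Compose $\nu=5k$ copies of $\Phi$. We write $\exp$ for local flows. We work near points at which $\varphi^\nu$ is a local diffeomorphism and which stay in $Y^\circ$ under $\varphi^0,\dots,\varphi^\nu$. These points form a dense open set.

Given $\xi_1,\dots,\xi_\nu\in\mathfrak g$, displace the parameter of copy $i$, linearly in $\epsilon_i\xi_i$, so that this copy equals
$$\varphi\circ\exp\big(\epsilon_i(\varphi^*)^{i-\nu}\xi_i\big)$$
to first order in $\epsilon_i$. Since $\exp(\xi)\circ\varphi=\varphi\circ\exp(\varphi^*\xi)$, the composition is
$$\varphi^\nu\circ\exp(\epsilon_1\xi_1)\circ\cdots\circ\exp(\epsilon_\nu\xi_\nu),\tag{5}$$
up to terms divisible by some $\epsilon_i^2$.

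For the $j$-th group of five copies, choose the exponents
$$r\alpha_j,\quad s\beta_j,\quad t\gamma_j,\quad -s\beta_j,\quad -r\alpha_j.$$
The error terms do not affect $\partial_r\partial_s\partial_t$ at $0$. At $t=0$, each group of five flows is the identity. The $t$-derivative of the product of flows is therefore
$$\sum_j\big(\exp(r\alpha_j)\exp(s\beta_j)\big)_*\gamma_j.$$
Its derivative in $r$ and $s$ at $0$ is $\sum_j[\alpha_j,[\beta_j,\gamma_j]]$.

Write $\lambda(\eta)=\sum_l c_l^{\top}\eta(y_l)$, with $c_l\in\mathbb C^d$ and finitely many points $y_l$ in our dense set. Define $\Lambda((z_l)_l)=\sum_lc_l^\top\varphi^{-\nu}(e(z_l))$, where the $l$-th term uses the local inverse that takes $\varphi^\nu(y_l)$ to $y_l$. Applied to the values of (5) at the $y_l$, this gives the form $\tau_k$.

Replacing the elements of $K$ in $\Phi$ by approximating block maps exhibits $\tau_k$ as a limit of $5k$-block forms. Lemma 2 now proves the claim.

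Suppose that $\mathfrak{sl}_{3n}\subseteq\mathfrak s\subseteq\mathfrak g_{\mathbb C}$. View its elements as $3\times3$ arrays of $n\times n$ blocks. Restrict $\alpha_j$, $\beta_j$ and $\gamma_j$ to have single nonzero blocks $A_j$, $B_j$ and $C_j$ in positions $(1,2)$, $(2,3)$ and $(3,1)$. The $(1,1)$ block of $[\alpha_j,[\beta_j,\gamma_j]]$ is then $A_jB_jC_j$. Let $\lambda$ extend the trace of that block. Then $\tau_k$ restricts to the form $\mu_k$ of (F6), which is therefore $(p,60kT)$-small.

A subspace of codimension at most $p$ projects onto the span of all but $p$ suitably chosen coordinates. For $k>3p$, we can therefore discard $3p$ indices $j$ so that all three subspaces project onto the coordinates of the remaining indices. Substitute linear sections of these projections into $\mu_k$. The result is $\mu_{k-3p}$ plus the discarded terms, whose total rank is at most $3pn^3$. By (F6),
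$$(k-3p)\,n^\omega\le60kT+3pn^3.$$
Dividing by $k$ and letting $k\to\infty$ proves (c).

*Step 6: invertible heads.* Let $f$ be invertible. Apply Step 1 on $\mathbb R^d$ to the families $\mathbf u\mapsto f_{\mathbf u}$ with $\mathbf u\in(U^\circ)^L$. All the fields involved are affine and all the maps are invertible, so that step needs only smoothness in $\mathbf u$.

We obtain a Lie algebra $\mathfrak l$ of affine vector fields, of dimension $m(f)$. It equals the space $\mathfrak t$ at some block $\mathbf w$. It is preserved by $f_u$ for $u\in U^\circ$, and by continuity for all $u$. Let $\mathcal L$ be the corresponding connected Lie group of affine maps.

The map $u\mapsto f_u$ is tangent to the left cosets of $\mathcal L$ almost everywhere. In a chart of the coset foliation, its transverse coordinates are locally Lipschitz with derivative zero almost everywhere. They are therefore locally constant. Since $U$ is connected, all $f_u$ lie in one coset $f_{u_0}\mathcal L$.

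Define an analytic head $\tilde f(x,\ell)=f_{u_0}(\ell x)$ with control space $\mathcal L$. Its block maps include those of $f$, so it carries $G$. Since $f_{u_0}$ normalizes $\mathcal L$, its block maps of length $L$ form the coset $f_{u_0}^L\mathcal L$. Hence $m(\tilde f)=m(f)$.

Every $\nu$-block form of $\tilde f$ is also one of $f$. To first order in each block, a displaced composition for $\tilde f$ is
$$c\circ\exp(\epsilon_1\xi_1)\circ\cdots\circ\exp(\epsilon_\nu\xi_\nu),$$
with $c$ a fixed invertible affine map and $\xi_i\in\mathfrak l$. As in (5), $\nu$ copies of $\mathbf w$ realize the same $\xi_i$ for $f$, and the change in $c$ is absorbed into $\Lambda$.

So a scan for $f$ yields the conclusion of Lemma 2 for $\tilde f$. Steps 1–5, applied to $\tilde f$, prove (a)–(c) for $f$. ∎

### B.4 Alternating Groups and the Main Theorems

**Proof of Proposition 3.** Let $F$ be the finite subgroup in (b).

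Suppose first that $\mathfrak s$ is exceptional. The order of its Weyl group then has no prime factor above $7$. The group $A_N$ contains the non-abelian group $C_{23}\rtimes C_{11}$. Let $P$ be a Sylow $23$-subgroup of the preimage of $C_{23}$ in $F$. By the Frattini argument, some $g\in F$ normalizes $P$ and acts with order $11$ on its quotient $C_{23}$.

By (F4), $P$ normalizes a maximal torus $\mathbb T$. It lies in $\mathbb T$, because $23$ does not divide the order of the Weyl group. Both $\mathbb T$ and $g\mathbb Tg^{-1}$ are maximal tori of the centralizer of $P$, so they are conjugate in that centralizer. Hence $g$ acts on $P$ as some element of the Weyl group does. The order of that element is divisible by $11$, a contradiction.

Thus $\mathfrak s$ is $\mathfrak{sl}_d$, $\mathfrak{so}_d$ or $\mathfrak{sp}_d$, where $d$ is the dimension of the natural representation. Lifting $F$ through a finite center gives a finite subgroup of $GL_d(\mathbb C)$ that maps onto $A_N$.

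Put $d'=\max(d,71)$. An abelian normal subgroup has trivial image in $A_N$, so (F5) gives $N!/2\le(d'+1)!$. Hence $d'\ge N-1\ge72$, and so $d\ge N-1$. Each of the three algebras has dimension at least $d(d-1)/2$ and contains $\mathfrak{sl}_{\lfloor d/2\rfloor}$. ∎

**Proof of Theorem 1.** Choose a prime $G$ with $\kappa(G)=\kappa(\mathcal A)$. By Proposition 1, some head $f$ carries $G$. Either $m(f)=\infty$, or Proposition 2 gives $m(f)\ge\dim\mathfrak s\ge\kappa(G)$. Property 1 then bounds the scan size.

For the converse, realize each component of the cascade in (F1) by one head. A reset automaton uses $f(x,(a,b))=ax+b$, which has a scan of size $2<3\le\kappa(\mathcal A)$.

For a simple group $G$, choose a compact connected group $C\subseteq SO(d)$ with a finite subgroup $F$ mapping onto $G$. Take $C=SO(2)$ if $G$ is cyclic, and $\dim C=\kappa(G)$ otherwise. Use the head
$$f(x,u)=\exp(u)x,\qquad x\in\mathbb R^{d\times d},\quad u\in\operatorname{Lie}(C).$$
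Since $\exp$ maps onto $C$, this head can multiply by any element of $F$. Its state in $F$ determines the state of the component in $G$.

Only finitely many joint states and block maps occur. The required controls therefore extend to continuous maps $g^h_\sigma$, and the stack stably emulates $\mathcal A$.

Finally, cover $C$ by finitely many charts with disjoint images in $\mathbb R^{\dim C}$. Represent each element in the first chart that contains it. Group multiplication in this representation is a scan of size $\dim C$. ∎

**Proof of Theorem 2.** By Proposition 1, some head carries $A_N$. If it has a scan, its block dimension is at most $p$ by Property 1. Propositions 2 and 3 then give both lower bounds.

Conversely, a subgroup of the transition semigroup of an $N$-state FSA embeds in $S_N$. Each prime is therefore a quotient of a subgroup of $A_N$, and $A_N\subset SO(N-1)$. The construction in the proof of Theorem 1, which also applies to solvable automata, gives scans of size at most $\dim SO(N-1)=(N-1)(N-2)/2$.

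The dense head $f(x,A)=Ax$ with one-hot states stably emulates the FSA. Its scan combines summaries by one matrix product. ∎

### B.5 Finite Precision and Counterexamples

**Proof of Proposition 4.** The closure $C$ of the products is a compact subsemigroup of $O(d)$, and hence a compact Lie group. Since $A(U)$ is connected, $C/C^0$ is cyclic.

A compact group of affine isometries contains no nonzero translation, so the group $K$ of Definition 5 embeds in $C$. The subgroup $K\cap C^0$ contains $[K,K]$ and therefore maps onto $G$. By (F3), $\dim C\ge\kappa(G)$.

For $\xi,\eta\in\operatorname{Lie}(C)$ of spectral norm at most $1/4$, the exponential series gives
$$\|e^\xi-e^\eta\|\ge(2-e^{1/4})\|\xi-\eta\|\ge0.7\,\|\xi-\eta\|.$$
We may assume $\varepsilon<1/12$. By a volume comparison, this ball contains at least $(12\varepsilon)^{-\dim C}$ points at pairwise distance at least $3\varepsilon$. Their exponentials are more than $2\varepsilon$ apart. So are sufficiently close products, and these need distinct codes. ∎

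**Proof of Proposition 5.** (a) Let $\chi$ be a smooth bump function supported in $(-\tfrac12,\tfrac12)$ with $\chi(0)=1$. Put $A(u)_{ij}=\chi(u_j-i)$ and $b=0$. The control $u_j=\delta(j,\sigma)$ gives the one-hot transition matrix of $\sigma$.

Every column has at most one nonzero entry, and this property is preserved under products. As in PD-SSM, store one index and one value per column. A product then needs $N$ multiplications.

(b) Number the letters $1,\dots,c-1$, and start from $x=0$. The head $f(x,u)=(x+u)/c$ is stable. Its state determines the whole word, so a discontinuous readout emulates the FSA.

The head $f(x,u)=cx+u$ stores the word as an integer. Its reachable states are discrete, so every readout on them is continuous, but the head is not stable. Both heads have the usual affine scan of size $2$. ∎

## Appendix C: Related Work

**Expressivity of Linear Recurrences.** Merrill et al. (2024, 2026) place diagonal, PD and diagonal-plus-low-rank models in circuit classes. The closest algebraic result is the cascade theorem of Rochau (2026), which relates the layers of a bounded continuous linear stack to finite orthogonal groups. Proposition 1 plays a similar role for nonlinear heads, under a stronger boundedness assumption. Both follow the pattern of the irreducibility of simple groups in Krohn–Rhodes theory.

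**Measures of Scan Complexity.** Jia (2026) studies which finite groups are tracked by heads in specified compact Lie groups. In Proposition 2, the Lie group is derived from the recurrence rather than assumed. Shikder et al. (2026) count the dimension of the associative algebra generated by linear transitions. That dimension does not bound general scans: PD matrices span all $N\times N$ matrices, yet have a scan of size $O(N)$.

**Sources of the Techniques.** Obtaining a Lie algebra from a finite-rank family of transformations goes back to Lie and is standard in nonlinear control (Fliess, 1983; Jakubczyk and Sontag, 1990). Derivative-rank bounds on smooth messages are due to Abelson (1980). Lemma 2 adapts the derivative arguments of Strassen (1973) and Baur and Strassen (1983). To our knowledge, the new steps are the proof that a prime must act through the connected group of an analytic recurrence, and the resulting tight bounds on the scans needed for state tracking.
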